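# A SHORT ANALYSIS OF THE PROJECTION METHOD WITH LEVEL CONTROL IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the efficiency estimate for Dylewski's projection method with a variable level parameter from one inequality, which every iteration preserves. The bounds on the numbers of evaluations and iterations hold for the published scheme with the published constants, where $L$ bounds the norms of the subgradients. The same inequality gives convergence to the optimal value whenever the computed lower bounds are valid. Examples show that the published scheme can produce invalid lower bounds and can stop at a point which is not $\varepsilon$-optimal. After a correction of three formulas in the scheme, all the conclusions hold under the original assumptions and with the same constants.

**Keywords:** projection method, convex nondifferentiable minimization, level control, potential function.

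**Mathematics Subject Classification:** 65K05, 90C25.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $D\subset\mathbb R^n$ be nonempty, convex and compact. The problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D \tag{1}$$

has an optimal value $f^*$ and a nonempty compact solution set $M$. Our notation is that of Dylewski [3]:

- $P_Q$ is the metric projection onto a closed convex set $Q$, and $d(x,Q)$ is the Euclidean distance from $x$ to $Q$;
- $g_k\in\partial f(x_k)$ is the subgradient used at the iterate $x_k\in D$;
- $f_k=f(x_k)+\langle g_k,\cdot-x_k\rangle$ is the corresponding affine minorant of $f$;
- $L>0$ is a constant with $\|g_k\|\le L$ for all $k$, for example a Lipschitz constant of $f$ on a neighbourhood of $D$. Such a constant exists by compactness. This is the sense in which the Lipschitz constant is used in [3, Lemma 21]; see also Remark 10.

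The method of [3] maintains an upper bound $\overline\alpha_k$ of $f^*$ and a number $\underline\alpha_k$ intended as a lower bound. It chooses a level between them, determined by a parameter $\nu_k\in[\underline\nu,\overline\nu]\subset(0,1)$. An iteration is either a *move*, which is a relaxed projection step, or a *reset*, which raises $\underline\alpha_k$. Between resets, weighted squares of the step lengths accumulate in a counter $r_k\le R^2$, where $R\ge d(x_1,M)$ is given.

The main results of [3] are the convergence of the method (Theorems 16 and 17) and its efficiency estimate (Theorems 19 and 23, Corollary 24). We obtain both from the inequality

$$c\,N_k\,\Delta_k^2\le r_k+\frac{\overline\nu^2R^2}{1-\overline\nu^2}. \tag{2}$$

Here $\Delta_k=\overline\alpha_k-\underline\alpha_k$, $N_k$ is the total number of moves before iteration $k$, and $c$ is an explicit constant. A move increases the right side at least as much as the left side. A reset multiplies the left side by at most $\overline\nu^2$, which compensates for setting the counter to zero.

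One part of the statements in [3] is false as printed: a run need not converge to $f^*$, and its output need not be $\varepsilon$-optimal (Remark 9). What we prove is the following.

- Every run of the published scheme obeys the published bounds on evaluations and iterations, and $\Delta_k\to0$ if the run is infinite.
- Convergence to $f^*$ and $\varepsilon$-optimality hold for the published scheme whenever its lower bounds and its subgradient stopping test are valid. Corollary 5 gives sufficient conditions.
- All the conclusions hold for every run of a corrected scheme, with arbitrary $\nu_k\in[\underline\nu,\overline\nu]$ and with only $R\ge d(x_1,M)$.

**Remark 1.** The relation to earlier work is as follows.

a) The method descends from those of Polyak [10], Kim, Ahn and Cho [5], Lemaréchal, Nemirovskii and Nesterov [8], Kiwiel [6] and Cegielski [2]. The one-step estimates in Lemma 3 and the Fejér argument in Lemma 4 are standard in this literature. We prove them in full.

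b) The efficiency proofs known to us divide a run into phases and bound the length of each phase. They then compare the gap in each phase with the gap in the last one and sum a geometric series. See [3, Section 4], which follows [6], and also [8] and [7, Theorem 2]. In [3], the first phase, the last phase and runs without resets need separate treatment, and convergence has its own limiting argument, modelled on [2]. Inequality (2) replaces all of these steps. We do not know of an earlier use of it, but the technique is the familiar potential method [1, 11].

c) Two of our corrections have precedents in related algorithms. Hazan and Kakade [4] restart from the initial point after changing a lower bound. Liu, Bragin, Chen and Guan [9, Theorem 2.3] update a lower bound by taking a minimum over all iterations since the previous update.

Section 2 describes the scheme and its elementary properties. Section 3 proves (2) and convergence. Section 4 contains the efficiency estimate and the counterexamples.

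## 2. Projection method with level control

A point $x\in D$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$. The following is Iterative Scheme 2 of [3] with its steps regrouped. We omit the limit on the number of stored linearizations, which only restricts the choice of $L_k$.

**Iterative Scheme 2.**

**Step 0** (*Data*). Take $x_1\in D$, $\varepsilon\ge0$, $R\ge d(x_1,M)$, $\underline\alpha_1\le f^*$, $0<\underline\lambda\le\overline\lambda<2$ and $0<\underline\nu\le\overline\nu<1$. Put $k=s=1$ and $r_1=0$.

**Step 1** (*Evaluation*). Evaluate $f(x_k)$ and $g_k$, except after a reset, when their stored values are reused. Let $\overline x_k$ be the earliest of $x_1,\dots,x_k$ with the least value of $f$. Put $\overline\alpha_k=f(\overline x_k)$ and $\Delta_k=\overline\alpha_k-\underline\alpha_k$.

**Step 2** (*Stopping tests*).

a) If $\Delta_k\le\varepsilon$, return $\overline x_k$.

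b) If $\|g_k\|R\le\varepsilon$, return $x_k$.

**Step 3** (*Level*). Take $\nu_k\in[\underline\nu,\overline\nu]$ and $L_k\subset\{1,\dots,k\}$ with $k\in L_k$. Put

$$\alpha_k=\overline\alpha_k-\nu_k\Delta_k,\qquad S_k=\{x\in\mathbb R^n: f_i(x)\le\alpha_k\text{ for all }i\in L_k\}.$$

If $S_k=\emptyset$, go to Step 6.

**Step 4** (*Projection*). Take $\lambda_k\in[\underline\lambda,\overline\lambda]$ and compute

$$t_k=P_{S_k}x_k-x_k,\qquad z_k=x_k+\lambda_kt_k,\qquad z_k'=P_Dz_k,$$

$$r_k'=r_k+\lambda_k(2-\lambda_k)\|t_k\|^2+\|z_k'-z_k\|^2,\qquad r_k''=r_k+\|t_k\|^2.$$

Go to Step 6 if

$$\rho>R^2-(R-\|w-x_s\|)^2 \tag{3}$$

holds for $(w,\rho)=(z_k',r_k')$ or for $(w,\rho)=(x_k+t_k,r_k'')$.

**Step 5** (*Move*). Put $\underline\alpha_{k+1}=\underline\alpha_k$, $x_{k+1}=z_k'$ and $r_{k+1}=r_k'$. Begin iteration $k+1$ at Step 1.

**Step 6** (*Reset*). Put $\underline\alpha_{k+1}=\alpha_k$, $x_{k+1}=\overline x_k$, $r_{k+1}=0$, and then $s=k+1$. Begin iteration $k+1$ at Step 1.

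We call this the *published scheme*. The *corrected scheme* differs from it in three formulas:

$$\|g_k\|\,(R+\|x_k-x_1\|)\le\varepsilon\ \text{ in Step 2 b)},\qquad \underline\alpha_{k+1}=\min_{s\le i\le k}\alpha_i,\quad x_{k+1}=x_1\ \text{ in Step 6}. \tag{4}$$

Unless one scheme is named, the statements below apply to both. At every move or reset we have $\Delta_k>\varepsilon\ge0$. Put

$$c=\frac{\underline\lambda(2-\overline\lambda)\,\underline\nu^2}{L^2}.$$

**Lemma 3.** *If iteration $k$ is a move, then*

$$\Delta_{k+1}\le\Delta_k,\qquad r_k+c\Delta_k^2\le r_{k+1}\le R^2. \tag{5}$$

*If it is a reset, then*

$$\Delta_{k+1}\le\overline\nu\Delta_k,\qquad r_{k+1}=0. \tag{6}$$

**Proof.** At a move, $\underline\alpha_k$ is unchanged and $\overline\alpha_k$ does not increase. Since (3) fails, $r_{k+1}\le R^2$. Since $k\in L_k$, we have $f_k(x_k+t_k)\le\alpha_k$, so

$$\underline\nu\Delta_k\le f(x_k)-\alpha_k\le-\langle g_k,t_k\rangle\le L\|t_k\|.$$

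Thus $r_{k+1}-r_k\ge\underline\lambda(2-\overline\lambda)\|t_k\|^2\ge c\Delta_k^2$.

At a reset, $\overline\alpha_{k+1}=\overline\alpha_k$ and $\underline\alpha_{k+1}=\alpha_i$ for some $i$ with $s\le i\le k$. Iterations $s,\dots,k-1$ are moves, so

$$\alpha_i=\underline\alpha_k+(1-\nu_i)\Delta_i\ge\underline\alpha_k+(1-\overline\nu)\Delta_k.$$

This gives (6). ∎

The counting argument uses nothing beyond Lemma 3. To relate the gap to $f^*$, call a run *sound* if $\underline\alpha_k\le f^*$ for all $k$ and a point returned in Step 2 b), if there is one, is $\varepsilon$-optimal. Both properties are asserted in the description of the method in [3].

**Lemma 4.** *If iteration $k$ is a reset and $d(x_s,M)\le R$, where $s$ has its value before the reset, then $\min_{s\le i\le k}\alpha_i<f^*$.*

**Proof.** Suppose that $\alpha_s,\dots,\alpha_k\ge f^*$, and take $z\in M$ with $\|x_s-z\|\le R$. Every $f_j$ is a minorant of $f$, so $z$ belongs to $S_s,\dots,S_k$ as well as to $D$. In particular, $S_k\neq\emptyset$.

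If $Q$ is a closed convex set containing $z$ and $t=P_Qx-x$, the characterization of the projection gives $\langle t,z-x\rangle\ge\|t\|^2$. Hence

$$\lambda(2-\lambda)\|t\|^2\le\|x-z\|^2-\|x+\lambda t-z\|^2\qquad(\lambda>0). \tag{7}$$

For either pair $(w,\rho)$ of Step 4, the point $w$ is reached from $x_s$ by such steps $x\mapsto x+\lambda t$, with $Q=S_i$ or $Q=D$. Here $\lambda=1$ for the projections onto $D$ and for the step from $x_k$ to $x_k+t_k$. The number $\rho$ is the sum of the corresponding left sides of (7). Therefore

$$\rho\le\|x_s-z\|^2-\|w-z\|^2=2\langle w-x_s,z-x_s\rangle-\|w-x_s\|^2\le R^2-(R-\|w-x_s\|)^2.$$

So (3) fails for both pairs, and iteration $k$ is not a reset. ∎

**Corollary 5.**

a) *Every run of the corrected scheme is sound.*

b) *A run of the published scheme is sound if the levels do not increase between resets and $d(x,M)\le R$ for every restart point $x=x_s$ and any point $x$ returned in Step 2 b). This holds, in particular, if $\nu_k$ does not decrease between resets and $R\ge\operatorname{diam}D$.*

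**Proof.** In both cases, at each reset, $d(x_s,M)\le R$ and $\underline\alpha_{k+1}=\min_{s\le i\le k}\alpha_i$. Lemma 4 shows that the lower bounds remain valid. For Step 2 b), the subgradient inequality gives $f(x_k)-f^*\le\|g_k\|\,d(x_k,M)$. The last distance is at most $R+\|x_k-x_1\|$ in case a) and at most $R$ in case b). The final assertion follows from $\alpha_i=\underline\alpha_s+(1-\nu_i)\Delta_i$ and (5). ∎

## 3. Convergence analysis

Put $C=R^2/(1-\overline\nu^2)$, so that $R^2+\overline\nu^2C=C$.

**Lemma 6.** *If iteration $k$ is the $j$th move of a run, then $c\,j\,\Delta_k^2\le C$. If it is the $l$th reset, then $\Delta_k\le\overline\nu^{\,l-1}\Delta_1$.*

**Proof.** The second claim is immediate from Lemma 3. For the first, recall that $N_k$ counts the moves before iteration $k$. We prove (2), that is,

$$cN_k\Delta_k^2\le r_k+\overline\nu^2C,$$

by induction over the iterations that do not stop. Their gaps are positive, and the right side never exceeds $C$, because $r_k\le R^2$. For $k=1$ the left side is zero. Suppose that (2) holds for $k$.

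If iteration $k$ is a move, add $c\Delta_k^2$ to both sides and use (5):

$$cN_{k+1}\Delta_k^2\le r_{k+1}+\overline\nu^2C\le C.$$

This is the first claim, with $j=N_{k+1}$. It also gives (2) for $k+1$, since $\Delta_{k+1}\le\Delta_k$.

If iteration $k$ is a reset, then (6) gives

$$cN_{k+1}\Delta_{k+1}^2\le\overline\nu^2\,cN_k\Delta_k^2\le\overline\nu^2C,$$

which is (2) for $k+1$. ∎

**Theorem 7.** *In every infinite run, $\Delta_k\to0$. If the run is sound, as it always is for the corrected scheme, then $(\overline\alpha_k)$, $(\underline\alpha_k)$ and $(\alpha_k)$ tend to $f^*$, and all accumulation points of $(\overline x_k)$ lie in $M$.*

**Proof.** The gaps are positive and non-increasing, and there are infinitely many moves or infinitely many resets. In either case Lemma 6 gives $\Delta_k\to0$. In a sound run, the interval $[\underline\alpha_k,\overline\alpha_k]$ of length $\Delta_k$ contains both $\alpha_k$ and $f^*$, which gives the three limits. The last assertion follows because $f(\overline x_k)=\overline\alpha_k$, $f$ is continuous and $D$ is closed. ∎

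Since $(\underline\alpha_k)$ is non-decreasing, it cannot tend to $f^*$ once it has exceeded $f^*$. Thus Theorem 7 covers every infinite run for which the conclusion of [3, Theorem 16] is true.

## 4. Efficiency

As in [3], let $m$ be the number of objective evaluations, $l'$ the number of resets and $p$ the index of the last iteration.

**Theorem 8.** *Let $0<\varepsilon\le\Delta_1$, and let $\|g_k\|\le L$ for all $k$. Every run of either scheme stops, and*

$$m\le\frac{1}{\underline\lambda(2-\overline\lambda)\,\underline\nu^2(1-\overline\nu^2)}\left(\frac{RL}{\varepsilon}\right)^2+1,\qquad l'\le\left\lceil\frac{\log(\varepsilon/\Delta_1)}{\log\overline\nu}\right\rceil,\qquad p=m+l'.$$

*If the run is sound, as it always is for the corrected scheme, then the returned point is $\varepsilon$-optimal.*

**Proof.** We have $\Delta_k>\varepsilon$ at every move and reset. By Lemma 6, a $j$th move requires $j\le C/(c\varepsilon^2)$, and an $l$th reset requires $l-1<\log(\varepsilon/\Delta_1)/\log\overline\nu$. So the run is finite. There is one evaluation at the start and one after each move, which gives the three relations.

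In a sound run, a stop in Step 2 a) gives $f(\overline x_p)-f^*\le\Delta_p\le\varepsilon$. A stop in Step 2 b) is covered by soundness. ∎

These are the bounds of [3, Theorems 19 and 23], and rounding the first one up gives those of [3, Corollary 24]. The remaining remarks are not used in the proofs. They show why the corrections (4) and our convention on $L$ are needed. In all the examples $L_k=\{k\}$ and $f^*=0$.

**Remark 9.** The published scheme has runs that are not sound.

a) *The level may rise between resets*, although [3, Lemmas 11 and 12] assume that it does not. Take

$$f(x)=|x|,\quad D=[-1,2],\quad x_1=2,\quad R=3,\quad\underline\alpha_1=-2,\quad\lambda_k=1,\quad\nu_1=\tfrac34,\quad\nu_k=\tfrac16\ \ (k\ge2),$$

and $\varepsilon\le\frac12$. Then $\alpha_1=-1$ and both sides of (3) equal $9$, so the scheme moves to $x_2=-1$ with $r_2=9$. Next, $\alpha_2=\frac12$ and $r_2''=9+\frac14>R^2$. The resulting reset gives $\underline\alpha_3=\frac12>f^*$.

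For $\varepsilon=\frac12$, the scheme now returns the point $-1$, which is not $\varepsilon$-optimal. For $\varepsilon=0$, each later move leads to $-\alpha_k<-\frac12$ and the gap stays positive. The run is infinite and stays away from $M=\{0\}$. Hence Theorems 16 and 17 and the optimality assertion of Corollary 24 in [3] fail as printed, even with $R=\operatorname{diam}D$.

b) *The bound $R\ge d(x_1,M)$ need not hold at later points*, even if $\nu_k$ is constant. Take

$$f(x)=\max\{9x,-x\},\quad D=[-5,1],\quad x_1=1,\quad R=4,\quad\underline\alpha_1=-63,\quad\lambda_k=\tfrac32,\quad\nu_k=\tfrac12,$$

and $\varepsilon\le4$. Then $t_1=-4$. The pairs tested in (3) are $(-5,12)$ and $(-3,16)$, and both give equality. So $x_2=\overline x_2=-5$, $f(x_2)=5$ and $\Delta_2=68$.

For $\varepsilon=4$, Step 2 b) returns $x_2$, which is not $\varepsilon$-optimal. For $\varepsilon=0$, iterations $2,\dots,5$ have $t_k=34,\,17,\,\frac{17}2,\,\frac{17}4$. Each value exceeds $R$, so all four iterations are resets, and $\underline\alpha_6=\frac34>f^*$.

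Thus each of the three changes in (4) removes a failure that does occur.

**Remark 10.** A Lipschitz constant of the restriction $f|_D$ alone cannot serve as $L$. Take $f(\xi_1,\xi_2)=\xi_1+K\xi_2$ and $D=[0,1]\times\{0\}$, with $x_1=(1,0)$, $R=1$, $\underline\alpha_1=0$, $\lambda_k=1$ and $\nu_k=\varepsilon=\frac12$. The restriction is $1$-Lipschitz for every $K$. The levels are positive, so Lemma 4 excludes resets. Each move lowers $\xi_1$ by at most $1/(2(1+K^2))$, and therefore the run makes at least $1+K^2$ moves.
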